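# An FPTAS for Dynamic Multiobjective Shortest Path Problems with Recuperation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known FPTAS for the Dynamic Multiobjective Shortest Path problem requires positive arc costs, which excludes recuperation. We remove this requirement from all approximated objectives. The number of objectives is fixed, and they evolve independently under FIFO functions. The first objective, time, has positive piecewise linear costs and is kept exact. The others have non-negative intercepts and costs of either sign. Our FPTAS covers all walks whose costs stay in a given box, which is bounded away from zero in the approximated objectives. The returned walks may exceed its upper bounds in these objectives by a factor $1+\varepsilon$. They can be exponentially long and are output in compressed form. Already for three objectives, the problem becomes PSPACE-hard if the bounds must be met exactly or if the dynamics are coupled.

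**Keywords:** multiobjective shortest paths; time dependent shortest paths; approximation schemes; negative cycles; electric vehicle routing

## 1. Introduction

In the Dynamic Multiobjective Shortest Path (Dyn-MOSP) problem, each cost of an arc is a function of the corresponding cost accumulated so far. Maristany de las Casas, Borndörfer, Kraus, and Sedeño-Noda [1] give a Fully Polynomial Time Approximation Scheme (FPTAS) for it. Their scheme is exact in the first objective. It assumes positive, piecewise linear cost functions with the First In First Out (FIFO) property, and non-negative intercepts in the remaining objectives.

One of their motivating applications is an electric vehicle in the mountains. Such a vehicle recovers energy downhill, and a hybrid vehicle can convert one resource into another. Positive costs express neither effect. Yet the inequality that [1] derives from non-negative intercepts does not depend on the sign of the costs. We therefore ask whether an FPTAS still exists when the approximated costs can decrease.

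The difficulty is the length of the solutions. With positive costs, paths can be taken to have fewer than $n$ arcs, so a rounding error of $\varepsilon/n$ per arc is affordable. With recuperation, even an approximate solution may have to interleave several cycles exponentially often, for a net gain per step that no grid of polynomial size can register.

We show that an FPTAS exists nevertheless, for every fixed number of objectives (Theorem 2). The other assumptions of [1] are kept, including an exact time objective with arbitrary positive, piecewise linear FIFO costs. The scheme covers all walks that stay in a box given in binary, with positive lower bounds on the approximated costs. It returns compressed walks, which may exceed the upper bounds on these costs by a factor $1+\varepsilon$. Unless P = PSPACE, neither this relaxation nor the independence of the dynamics can be dropped (Theorem 3).

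The main tool is a linear program in which flow conservation is replaced by the conservation of polynomially many moments. After a slight smoothing, its solutions conserve flow up to an exponentially small error, which suffices for exponentially long walks. The tool also yields a polynomial algorithm for bounded reachability in vector addition systems of fixed dimension, if the bound and the end configurations are relaxed (Corollary 1).

### 1.1. Literature Review

Approximation schemes for static, non-negative costs go back to Hansen [2], Papadimitriou and Yannakakis [3], and Tsaggouris and Zaroliagis [4]. Herzel et al. [5] study covers that are exact in one objective. Ashvinkumar [6] recently reached near-linear time for a fixed number of approximated non-negative resources, by smoothing the budgets with random clocks.

Less is known for costs of either sign. Grigorescu, Kumar, and Lin [7] allow negative consumptions but exclude negative cycles in each resource. In the FPTAS for hybrid vehicles of Schwan and Strehler [9], optimal paths have fewer than $n$ arcs. Merting, Schwan, and Strehler [8] show that optimal walks with one rechargeable resource can contain arbitrarily many cycles, and approximate them under assumptions on the charging functions. If a single battery is the only criterion, exact polynomial algorithms exist even with energy-gaining cycles, see Dorfman et al. [10]. Marica, Thielen, and Wittmann [11] allow several non-monotone objectives and exhibit exponentially long efficient walks. Their algorithms are exact and perform up to one iteration per arc of the walk. To our knowledge, no FPTAS was known that allows improving cycles in several resources.

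Several of our ingredients come from other fields. Moment relaxations of occupation measures are standard in optimal control [13]. Lemma 1 is the reproduction property of polynomial and exponential B-splines [14,15], known in quantization as dithering [16]. Thinning a measure while preserving its moments is called recombination [17]. Our hardness results start from a theorem of Fearnley and Jurdziński [12].

### 1.2. Outline

Section 2 defines the problem. Section 3 solves a static problem with signed costs and windows. Section 4 uses it as a subroutine of a labeling algorithm to obtain the FPTAS. Section 5 contains the hardness results.

## 2. Multiobjective Shortest Path Problems with Recuperation

The number $d\ge2$ of objectives is a constant. Vector inequalities, maxima, and roundings are componentwise, and $\mathbb 1$ is the all-ones vector.

**Definition 1.** An instance consists of a digraph $G=(V,A)$ with $n$ nodes, in which loops and parallel arcs are allowed, a source $s$, a rational box
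$$\mathcal B=[0,U_1]\times\prod_{i=2}^d[\ell_i,U_i],\qquad U_1>0,\quad \ell_i>0,$$
rational initial costs $\tau_0\in\mathcal B$, and cost functions $c_{a,i}$ for $a\in A$ and $1\le i\le d$. The propagation functions $\hat c_{a,i}=\mathrm{id}+c_{a,i}$ map $\mathbb R_{\ge0}$ to itself, are non-decreasing (FIFO), and satisfy the following conditions.

- **(A1)** On $[0,U_1]$, each $c_{a,1}$ is continuous and piecewise linear, is given by its rational breakpoints, and is at least a rational $\gamma>0$.
- **(A2)** For $i\ge2$ and $\alpha\ge1$, we have $\hat c_{a,i}(\alpha x)\le\alpha\,\hat c_{a,i}(x)$. The function $\hat c_{a,i}$ can be evaluated at rational points up to an error $2^{-b}$ in time polynomial in $b$ and the encoding lengths.

**The arc cost functions.** Continuous piecewise linear functions with rational data and non-negative intercepts satisfy (A2), because $\hat c_{a,i}(x)/x$ is non-increasing on every piece. For $i\ge2$, the sign of $c_{a,i}$ is unrestricted. For example, $\hat c_{a,i}(x)=0.9x+b$ with $b\ge 0$ models the recovery of a tenth of the current deficit. Section 4.4 treats the recovery of fixed amounts.

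**Admissible walks and covers.** The cost $c(p)$ of a walk $p$ from $s$ is obtained by applying the propagation functions of its arcs to $\tau_0$. We call the first cost *time*, and write $c_1(p,t)$ for the arrival time of a walk started at time $t$. A walk from $s$ is *admissible* if the costs of all its prefixes lie in $\mathcal B$. For piecewise linear positive costs and $\tau_0>0$, some box of polynomial encoding length makes all simple paths admissible. This is the setting of [1].

**Definition 2.** For $\varepsilon\in(0,1]$, an *$\varepsilon$-cover* is a set $\mathcal C$ of walks from $s$ with two properties.

1. For every admissible $(s,v)$-walk $p$, some $(s,v)$-walk $p'\in\mathcal C$ has $c_1(p')\le c_1(p)$ and $c_i(p')\le(1+\varepsilon)c_i(p)$ for all $i\ge2$.
2. All prefixes of walks in $\mathcal C$ have time at most $U_1$ and $i$-th cost at most $(1+\varepsilon)U_i$ for $i\ge2$.

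**Compressed walks.** We represent walks by *straight-line programs*. These are lists in which every entry is an arc or the concatenation of two earlier entries. The following example shows that compression is necessary.

**Example 1.** Let $j\ge2$ and $\vartheta=1-2^{-j}$. A single node carries two loops of unit time. They change the second and third costs by
$$(x,y)\mapsto(2x,\,y/2)\qquad\text{and}\qquad(x,y)\mapsto(\vartheta x/3,\,3\vartheta y).$$
Let $\tau_0=(0,12,12)$ and $\mathcal B=[0,2^{j+3}]\times[1,36]^2$. Take the first loop if $x<y$ and the second otherwise, until $xy\le16$. The ratio $x/y$ stays in $[1/9,4]$ and the product stays in $[9,144]$. The second loop is used at most $2^{j+1}$ times, and the first at most twice in a row. So this walk is admissible. A walk that covers it with $\varepsilon=1$ has $xy\le64$, and hence uses the second loop at least $2^j/3$ times.

## 3. The Doubling Algorithm for Static Problems with Windows

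A *window instance* consists of a digraph $H$, two nodes $s^*\neq t^*$, and positive integers $q$ and $N$. Every arc $b$ has a rational *shift* $e(b)\in[-N,N]^d$, a rational *window* $[\mathrm{lo}(b),\mathrm{hi}(b)]\subseteq[0,N]^d$, and a rational *duration* $w(b)\ge0$. We set
$$r=8q+20,\qquad \Delta=13d(r+2),\qquad S=2r\Delta,\qquad g=1+1/S, \tag{1}$$
and require $g^{\mathrm{hi}_1(b)}\le2^q$ for all arcs $b$. The data extend to non-empty walks by
$$\begin{aligned}
e(PQ)&=e(P)+e(Q), & \mathrm{lo}(PQ)&=\max\{\mathrm{lo}(P)+e(Q),\ \mathrm{lo}(Q)\},\\
w(PQ)&=g^{e_1(Q)}w(P)+w(Q), & \mathrm{hi}(PQ)&=\min\{\mathrm{hi}(P)+e(Q),\ \mathrm{hi}(Q)\}.
\end{aligned}\tag{2}$$

Think of a position in $\mathbb R^d$ that each arc moves by its shift. A walk $P$ *$\sigma$-fits at* $y$ if $\mathrm{lo}(P)\le y\le\mathrm{hi}(P)+\sigma\mathbb 1$. Equivalently, if $P$ ends at position $y$, then the position after each of its arcs $b$ lies in $[\mathrm{lo}(b),\mathrm{hi}(b)+\sigma\mathbb 1]$. The walk is *$\sigma$-feasible* if it $\sigma$-fits at some $y$.

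The first coordinate rescales durations. In Section 4, it will record the slopes of the time functions.

### 3.1. Description of the Algorithm

Let
$$\Gamma=2^{q+2},\qquad\beta=2^{3-r}\Gamma^3,\qquad\chi(y)=g^{-y_1}.$$
Since $g^S<3$, we have $1/\Gamma\le\chi(y)\le1$ whenever some walk $S$-fits at $y$. Since $4r+2\le2^{r/2}$, we also have
$$(4r+2)\beta\le2^{-q-1}. \tag{3}$$

The algorithm maintains a set $M$ of walks, called *pieces*. For each piece it computes a rational $\tilde w(P)\in[w(P),(1+\beta)w(P)]$.

**The linear program.** A *junction* is a pair $h=(v,o)$ of a node $v$ and a point $o\in\{0,\dots,N+S\}^d$. Its cube is $Q_h=o+[0,r+2]^d$. The program $\mathrm{LP}(M,\sigma,J)$ has a variable $x=x_{P,z,h,h'}\ge0$ for each tuple such that:

- $P\in M$, $z\in\mathbb Z^d$, and $P$ $(\sigma+r+1)$-fits at $z$;
- $h$ is a junction at the first node of $P$ with $z-e(P)\in Q_h$, or $h$ is the symbol $\mathsf{in}$ and $P$ starts at $s^*$;
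- $h'$ is a junction at the last node of $P$ with $z\in Q_{h'}$, or $h'$ is the symbol $\mathsf{out}$ and $P$ ends at $t^*$.

It minimizes $\sum x\,\tilde w(P)\chi(z)$ subject to
$$\sum_{h'=\mathsf{out}}x\,\chi(z)=1,\qquad\sum_{h'\ne\mathsf{out}}x\,\chi(z)\le J, \tag{4}$$
$$\sum_{h'=h_0}x\,z^\alpha=\sum_{h=h_0}x\,(z-e(P))^\alpha. \tag{5}$$
Equation (5) is imposed for every junction $h_0$ and every multi-index $\alpha$ with $|\alpha|<r$. For $\alpha=0$, it is ordinary flow conservation.

**Iterations.** Each iteration keeps only the pieces used by an optimal vertex and then concatenates them in pairs.

```
Algorithm 1: Doubling
1  M_0 ← arcs of H;  J_0 ← Γ²
2  for i = 0, …, 2r−1 do
3      compute an optimal vertex x of LP(M_i, iΔ, J_i); fail if there is none
4      M' ← pieces that occur in the support of x
5      M_{i+1} ← M' ∪ {PQ : P, Q ∈ M', Q starts where P ends}
6      J_{i+1} ← (2/3)·J_i
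7  return an S-feasible (s*,t*)-walk in M_{2r} of least w̃; fail if there is none
```

### 3.2. Correctness

An *$(M,\sigma)$-plan* consists of pieces $P_1,\dots,P_k\in M$ and a point $y$ such that $P_1\cdots P_k$ is an $(s^*,t^*)$-walk that $\sigma$-fits at $y$. Let $y^j$ be the position after $P_j$, so that $y^k=y$. We associate three values with the plan:
$$\mathsf m=\chi(y^k),\qquad \mathsf J=\sum_{j<k}\chi(y^j),\qquad \mathsf W=\sum_{j\le k}w(P_j)\chi(y^j).$$
By (2), $\mathsf W=\mathsf m\cdot w(P_1\cdots P_k)$. We extend the three values linearly to finite non-negative combinations of plans, and call a combination with $\mathsf m=1$ a *mixture*.

We first turn mixtures into solutions of the linear program. This needs a rounding whose error has the same moments at every point.

**Lemma 1.** *There are a random variable $X\in[0,r+1]$ and, for each real $y$, a probability distribution $\pi_y$ on $\mathbb Z\cap[y,y+r+1]$ such that*
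$$\sum_z\pi_y(z)f(z-y)=\mathbb E f(X)$$
*for every polynomial $f$ of degree less than $r$ and for $f(x)=g^{-x}$.*

**Proof.** Let $X$ be the sum of $r+1$ independent variables on $[0,1]$, of which $r$ are uniform and one has density proportional to $g^x$. The density $B$ of $X$ is continuous. Put $\pi_y(z)=B(z-y)$. Up to a constant factor,
$$\Phi(\zeta):=\mathbb E\exp(\zeta X)=\Big(\frac{\exp\zeta-1}{\zeta}\Big)^{r}\cdot\frac{g\exp\zeta-1}{\zeta+\ln g}.$$
The function $y\mapsto\sum_z(fB)(z-y)$ is continuous and 1-periodic. Its $j$-th Fourier coefficient is $\int f(x)B(x)\exp(2\pi\mathrm ijx)\,dx$. This equals $\Phi^{(k)}(2\pi\mathrm ij)$ for $f(x)=x^k$, and $\Phi(2\pi\mathrm ij-\ln g)$ for $f(x)=g^{-x}$. For $j\ne0$ and $k<r$, both vanish. Hence the function is constant and equal to $\int fB$. The case $f=1$ shows that $\pi_y$ is a probability distribution. □

For $y\in\mathbb R^d$, let $\pi_y$ be the product of these distributions. Then $\sum_z\pi_y(z)\chi(z)=\chi_0\,\chi(y)$, where $\chi_0=\mathbb Eg^{-X}$.

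**Lemma 2.** *Let $\sigma\le S$. If a mixture of $(M,\sigma)$-plans has $\mathsf J\le J$, then $\mathrm{LP}(M,\sigma,J)$ has a solution with $\sum x\,w(P)\chi(z)=\mathsf W$.*

**Proof.** Consider a plan with coefficient $\nu$ in the mixture. Put $h_0=\mathsf{in}$ and $h_k=\mathsf{out}$. For $0<j<k$, let $h_j$ be the junction formed by the last node of $P_j$ and $\lfloor y^j\rfloor$. For all $j$ and $z$, add $\nu\,\pi_{y^j}(z)/\chi_0$ to $x_{P_j,z,h_{j-1},h_j}$. These variables exist, because
$$z-y^j=(z-e(P_j))-y^{j-1}\in[0,r+1]^d.$$
Let $\mathbf X$ be a vector of $d$ independent copies of $X$. By Lemma 1, $P_j$ contributes $(\nu/\chi_0)\,\mathbb E(y^j+\mathbf X)^\alpha$ to the left side of (5) at $h_j$, and $P_{j+1}$ contributes the same amount to the right side. The plan contributes $\nu\mathsf m$ and $\nu\mathsf J$ to the two sums in (4), and $\nu\mathsf W$ to $\sum x\,w(P)\chi(z)$. □

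For the converse, we show that smoothing almost erases a measure whose low moments vanish.

**Lemma 3.** *Let $D$ be a positive integer and $\mathcal L=D^{-1}\mathbb Z^d$. There is a probability distribution $\kappa$ on $\mathcal L\cap[0,12d(r+2)]^d$ with the following property. If $\mu$ is a signed measure on $\mathcal L\cap Q_h$ whose moments of degree less than $r$ vanish, then $\|\mu*\kappa\|_1\le2^{-r}\|\mu\|_1$.*

**Proof.** Let $\varphi$ be the density of a vector whose coordinates are independent sums of $r+2$ independent uniform variables on $[0,12d]$. It is $r$ times continuously differentiable. Each differentiation replaces one uniform factor by a signed measure of norm $1/(6d)$. Thus $\|\partial^\alpha\varphi\|_1\le(6d)^{-r}$ for $|\alpha|=r$.

By translation, we may assume $Q_h=[0,r+2]^d$. For $u\in Q_h$, Taylor's formula with integral remainder gives
$$\Big\|\varphi(\cdot-u)-\sum_{|\alpha|<r}\frac{(-u)^\alpha}{\alpha!}\partial^\alpha\varphi\Big\|_1\le\frac{\|u\|_1^r}{r!\,(6d)^r}\le\Big(\frac{2.72\,(r+2)}{6r}\Big)^r\le2^{-r},$$
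where we used $r\ge28$. Summing against $\mu$ cancels the polynomial part, so $\|\mu*\varphi\|_1\le2^{-r}\|\mu\|_1$.

Let $\kappa(\xi)$ be the integral of $\varphi$ over $\xi+[0,1/D)^d$. Then $(\mu*\kappa)(y)$ is the integral of $\mu*\varphi$ over $y+[0,1/D)^d$, which proves the claim. □

**Lemma 4.** *Let $\sigma+\Delta\le S$ and $J\le\Gamma^2$. Let $x$ be a solution of $\mathrm{LP}(M,\sigma,J)$, and let $M'$ be the set of pieces in its support. Then some mixture of $(M',\sigma+\Delta)$-plans has*
$$\mathsf J\le\frac{J}{1-\beta},\qquad\mathsf W\le\frac{1}{1-\beta}\sum x\,w(P)\chi(z).$$

**Proof.** Apply Lemma 3 with a common denominator $D$ of all shifts. We build a finite network, which is used only in this proof. For every positive variable $x_{P,z,h,h'}$ and every $\xi$ in the support of $\kappa$, it has an arc
$$(h,\ z-e(P)+\xi)\longrightarrow(h',\ z+\xi)\qquad\text{with flow }x\,\kappa(\xi).$$
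All nodes $(\mathsf{in},\cdot)$ are merged into one node $\mathsf{in}$, and likewise for $\mathsf{out}$. Since $r+1+12d(r+2)\le\Delta$, the piece $P$ $(\sigma+\Delta)$-fits at $z+\xi$. Hence every path from $\mathsf{in}$ to $\mathsf{out}$ is an $(M',\sigma+\Delta)$-plan.

For a junction $h_0$, let $\mu_{h_0}$ put mass $x$ at $z$ for each variable with $h'=h_0$, and mass $-x$ at $z-e(P)$ for each variable with $h=h_0$. The excess of the flow at $(h_0,y)$ is $(\mu_{h_0}*\kappa)(y)$. By (5), the moments of $\mu_{h_0}$ of degree less than $r$ vanish. By (4) and the case $\alpha=0$ of (5),
$$\sum_{h_0}\|\mu_{h_0}\|_1\le2\sum_{h'\ne\mathsf{out}}x\le2\Gamma J\le2\Gamma^3.$$
So the absolute excesses of all nodes other than $\mathsf{in}$ and $\mathsf{out}$ add up to at most $2^{1-r}\Gamma^3=\beta/4$.

Decompose the flow into cycles and paths from supply nodes to demand nodes. The paths that end in $\mathsf{out}$ without starting in $\mathsf{in}$ have total value at most $\beta/4$. Weight each arc by $\chi(z+\xi)\le1$. By (4), the weighted flow into $\mathsf{out}$ equals
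$$\chi_1:=\sum_\xi\kappa(\xi)\chi(\xi)\ge g^{-S}>1/3.$$
Therefore the paths from $\mathsf{in}$ to $\mathsf{out}$ form a combination of plans with $\mathsf m\ge\chi_1-\beta/4\ge\chi_1(1-\beta)$. They use only part of the flow, so $\mathsf J\le\chi_1J$ and $\mathsf W\le\chi_1\sum x\,w(P)\chi(z)$. Dividing by $\mathsf m$ gives the mixture. □

**Theorem 1.** *For fixed $d$, Algorithm 1 runs in time polynomial in $q$, $N$, and the encoding length of the instance. It fails or returns a straight-line program for an $S$-feasible $(s^*,t^*)$-walk $P$. If $P^*$ is a $0$-feasible $(s^*,t^*)$-walk with at most $2^q$ arcs, then the algorithm does not fail and $w(P)\le(1+2^{-q})\,w(P^*)$.*

**Proof.** The running time is bounded in Section 3.3. Suppose that $P^*$ exists, and let $\theta=(1+\beta)/(1-\beta)$. We claim that for $0\le i\le2r$, some mixture of $(M_i,i\Delta)$-plans has $\mathsf J\le J_i$ and $\mathsf W\le\theta^iw(P^*)$.

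For $i=0$, split $P^*$ into its arcs and give this plan the coefficient $1/\mathsf m\le\Gamma$. Then $\mathsf J\le\Gamma2^q\le\Gamma^2$.

Suppose that the claim holds for some $i<2r$. By Lemma 2, the program in Line 3 is feasible, and by (4) it is bounded. Its optimal vertex satisfies $\sum x\,w(P)\chi(z)\le(1+\beta)\theta^iw(P^*)$. Lemma 4 yields a mixture of $(M',(i+1)\Delta)$-plans with $\mathsf J\le J_i/(1-\beta)$ and $\mathsf W\le\theta^{i+1}w(P^*)$.

In each of these plans, merge $P_j$ with $P_{j+1}$ either for all odd $j<k$ or for all even $j<k$. Choose the parity with the larger sum of $\chi(y^j)$. The new pieces belong to $M_{i+1}$, the values $\mathsf m$ and $\mathsf W$ are unchanged, and $\mathsf J$ is at least halved. As $\beta\le1/4$, the claim follows for $i+1$.

In the last mixture, $\mathsf J\le(4/9)^r\Gamma^2\le\beta/\Gamma$. A plan with at least two pieces has $\mathsf m\le1\le\Gamma\mathsf J$. Thus the plans with a single piece contribute at least $1-\beta$ to $\mathsf m$. One of these pieces has duration at most $\theta^{2r}w(P^*)/(1-\beta)$. Hence Line 7 returns a walk $P$ with
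$$w(P)\le\theta^{2r+1}w(P^*)\le\frac{w(P^*)}{1-(4r+2)\beta}\le(1+2^{-q})\,w(P^*),$$
by (3). □

### 3.3. Complexity

The number of constraints of the linear program is at most
$$C=2+|V(H)|\,(N+S+1)^dr^d,$$
which does not depend on $M$. A vertex has at most $C$ positive variables, so $|M_i|\le C+C^2$ for $i\ge1$. Each piece gives rise to at most $(N+S+1)^d((r+3)^d+1)^2$ variables.

A piece has at most $2^{2r}$ arcs. Hence $e$, $\mathrm{lo}$, and $\mathrm{hi}$ have polynomial encoding length, and they are computed exactly by (2). The recursion for $w$ has depth at most $2r$ and only non-negative terms. Its exponents satisfy $|e_1(Q)|\le2N+S$, because $Q$ is $S$-feasible. So $w$ can be computed to relative error $2^{-b}$ in time polynomial also in $b$. The numbers $\chi(z)$ are rationals of polynomial length, and an optimal vertex can be found in polynomial time [18]. This completes the proof of Theorem 1.

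A vector addition system with states is a digraph whose arcs add integer vectors to a tuple of counters. With a counter bound given in binary, its reachability problem is PSPACE-complete already for one counter [12].

**Corollary 1.** *Fix the number of counters. Given such a system, a bound $U\ge1$, two configurations with counters in $[0,U]$, and $\varepsilon\in(0,1]$, one of the following can be done in time polynomial in the binary encoding length and $1/\varepsilon$:*

- *conclude that no run with counters in $[0,U]$ leads from the first configuration to the second;*
- *find a compressed run between their nodes, with counters in $[0,(1+\varepsilon)U]$, whose initial and final counters exceed the prescribed values by amounts in $[0,\varepsilon U]$.*

**Proof.** Delete the arcs that change a counter by more than $U$. A shortest run repeats no configuration, so a polynomial $q$ suffices. Give all arcs the window $[0,U]$ in every counter, and add a first and a last arc with one-point windows. Scale by $S/(\varepsilon U)$ and add a first coordinate that is identically zero. Apply Theorem 1 with $N=\lceil S/\varepsilon\rceil$ and zero durations. Let the returned walk $P$ end at $\mathrm{lo}(P)$, which is integral in the original scale. □

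## 4. An FPTAS for Dyn-MOSP Problems with Recuperation

We may assume that $1/\varepsilon$ is an integer. Let $0=\theta_0<\dots<\theta_k=U_1$ be the breakpoints of all time functions in $[0,U_1]$. We call the intervals between consecutive breakpoints *phases*. Put
$$T=\lceil U_1/\gamma\rceil,\qquad q=\lceil\log_2(16T^2)\rceil,$$
and take $S$ and $g$ from (1). Let $\Lambda$ be the least positive integer with $2^\Lambda\ge U_i/\ell_i$ for all $i\ge2$, and set
$$K=n\,(1+8k\Lambda/\varepsilon)^{d-1},\qquad R=k(K+2),\qquad\lambda=\frac{\varepsilon}{8(R(S+3)+1)}.$$

For $i\ge2$, the *position* of a cost $x\geq\ell_i$ is $\mathrm{pos}_i(x)=\log_{1+\lambda}(x/\ell_i)$. Let $\bar N_i=\lceil\mathrm{pos}_i((1+\varepsilon/2)U_i)\rceil$. The *grid* is $\mathbb Z^{d-1}\cap[0,\bar N]$. An arc $a$ acts on positions $y\in\mathbb R_{\ge0}^{d-1}$ by
$$F_{a,i}(y_i)=\mathrm{pos}_i\Big(\max\big\{\ell_i,\ \hat c_{a,i}\big(\ell_i(1+\lambda)^{y_i}\big)\big\}\Big).$$
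For a walk $p$, let $F_p$ be the composition of these maps. Then $F_p(\mathrm{pos}(\tau_0))$ represents an upper bound on the costs $2,\dots,d$ of $p$, and the bound is exact if $p$ is admissible. The FIFO property and (A2) give
$$F_p(y)\le F_p(y+\xi)\le F_p(y)+\xi\qquad\text{for all vectors }\xi\ge0. \tag{6}$$

For each arc $a$ and integer position $z$, we fix a rational vector $e(a,z)$ with
$$F_a(z)-z\le e(a,z)\le F_a(z)-z+\mathbb 1/T.$$
The next lemma replaces the dynamic costs by these static shifts. The point is that the errors from rounding the argument do not accumulate.

**Lemma 5.** *(i) If $y\ge z$, then $F_a(y)\le y+e(a,z)$.*

*(ii) Consider a walk $(a_1,a_2,\dots)$ with at most $T$ arcs. Let $y^0=\hat y^0\ge0$ and*
$$\hat y^j=F_{a_j}(\hat y^{j-1}),\qquad y^j=y^{j-1}+e(a_j,\lfloor y^{j-1}\rfloor).$$
*Then $0\le y^j\le\hat y^j+2\cdot\mathbb 1$ for all $j$.*

**Proof.** Part (i) follows from (6). For (ii), the dynamics are independent, so we can treat each coordinate on its own. Put $z=\lfloor y^{j-1}\rfloor$. Then $y^j\ge F_{a_j}(z)\ge0$. We show $y^j\le\hat y^j+1+j/T$ by induction.

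*Case 1:* $z\ge\hat y^{j-1}$. By (6), $F_{a_j}(z)-z\le\hat y^j-\hat y^{j-1}$. So $y^j-\hat y^j\le y^{j-1}-\hat y^{j-1}+1/T$.

*Case 2:* $z<\hat y^{j-1}$. Then $F_{a_j}(z)\le\hat y^j$, and $y^j\le F_{a_j}(z)+1+1/T\le\hat y^j+1+1/T$. □

### 4.1. Jumps within a Phase

A *jump* replaces a long walk inside one phase, at the price of a small delay.

**Lemma 6.** *There is a polynomial time procedure that receives a phase $[\theta,\theta']$, a rational time $t\in[\theta+\gamma,\theta'-\gamma]$, nodes $u,v$, and grid points $z,z'$. It fails or returns a compressed $(u,v)$-walk $p'$ and a time $t'$, with the following guarantees.*

*(i) We have $c_1(p',t)\le t'\le\theta'$ and $F_{p'}(z)\le z'+(S+2)\mathbb 1$. Every prefix of $p'$ maps $z$ to at most $\bar N+(S+2)\mathbb 1$.*

*(ii) Let $p$ be a $(u,v)$-walk with $c_1(p,t)\le\theta'-\gamma$ and $F_p(z)\le z'$, all of whose prefixes map $z$ to at most $\bar N$. Then the procedure succeeds with $t'\le c_1(p,t)+\gamma$.*

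**Proof.** *Construction.* Let $f_a(x)=t+\alpha_a(x-t)+w_a$ be the affine function that agrees with $\hat c_{a,1}$ on the phase. Here $\alpha_a\ge0$ and $w_a=c_{a,1}(t)\geq\gamma$. Since $f_a$ is non-decreasing,
$$x\ge\theta\ \Rightarrow\ f_a(x)>\theta,\qquad\qquad x\ge\theta'\ \Rightarrow\ f_a(x)>\theta'. \tag{7}$$
We write $f_p$ for the composition along a walk $p$. Retain only the arcs with $1/T\le\alpha_a\le T$. For each of them, choose a rational $\eta_a$ with
$$\alpha_a\le g^{\eta_a}\le\alpha_a\exp(1/(16T^2)).$$
Let $n_0=\lceil\log_gT\rceil$ and $n_1=\lceil\log_g(4T^2)\rceil$. We form a window instance on $V\cup\{s^*,t^*\}$ with the following arcs.

- For each retained arc $a$ and each integer $\zeta\in[0,\bar N+2\cdot\mathbb 1]$, there is a copy of $a$ with shift $(\eta_a,e(a,\zeta))$, duration $w_a$, and window $[0,n_1]\times[\zeta+e(a,\zeta),\ \bar N+2\cdot\mathbb 1]$. Copies with empty windows are omitted.
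- The arc $(s^*,u)$ has zero shift, zero duration, and window $\{(n_0,z)\}$.
- The arc $(v,t^*)$ has zero shift, zero duration, and window $[0,n_1]\times[0,z'+2\cdot\mathbb 1]$.

With $N=\max\{n_1,\max_i\bar N_i+2\}$, the requirements of Section 3 hold, because $g^{n_1}\le8T^2\le2^q$. Run Algorithm 1. If it returns $P$, let $p'$ be the underlying walk in $G$. Compute a multiple $t'$ of $\gamma/4$ in $[t+w(P),\ t+w(P)+\gamma/2]$. Fail if Algorithm 1 fails or if $t'>\theta'$.

*Proof of (i).* Fix a point at which $P$ $S$-fits, and consider the last $d-1$ coordinates of the positions along $P$. After the first arc they are at least $z$. A copy with parameter $\zeta$ is left at a position at least $\zeta+e(a,\zeta)$, so it is entered at a position at least $\zeta$. By Lemma 5(i) and induction, these positions bound the images of $z$ under the prefixes of $p'$ from above. The windows now give the claims on $F$.

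Appending an arc $a$ changes the value $D=f_{p'}(t)-t$ to $\alpha_aD+w_a$. The duration obeys the same recursion with $g^{\eta_a}\ge\alpha_a$ in place of $\alpha_a$. Hence $f_{p'}(t)\le t+w(P)\le t'\le\theta'$. By (7), the affine orbit of $t$ never leaves the phase. It therefore equals the true orbit, and $c_1(p',t)=f_{p'}(t)\le t'$.

*Proof of (ii).* All times along $p$ lie in $[\theta+\gamma,\theta'-\gamma]$, so $p$ has at most $T$ arcs. Let $f$ be the affine map of a subwalk of $p$, let $\alpha$ be its slope, and let $x$ be the time at which it is entered. By (7), $f(\theta')\ge\theta'$ and $f(\theta)\ge\theta$. Together with $f(x)\le\theta'-\gamma$, this gives
$$\alpha(\theta'-x)\ge\gamma,\qquad\alpha(x-\theta)\le\theta'-\theta.$$
Thus $1/T\le\alpha\le T$. In particular, all arcs of $p$ are retained.

Lift $p$ to an $(s^*,t^*)$-walk $P^*$ that starts at $(n_0,z)$ and uses the copies prescribed by Lemma 5(ii). That lemma keeps the last $d-1$ coordinates inside the windows. For the first coordinate $y_1$, the slope bounds and $g^{n_0}\in[T,2T]$ give $1\le g^{y_1}\le4T^2$ throughout. So $P^*$ is $0$-feasible, and it has at most $T+2\le2^q$ arcs.

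Let $D=c_1(p,t)-t\le T\gamma$. Then $w(P^*)\le\exp(1/(16T))\,D$, and Theorem 1 yields
$$w(P)\le\exp(1/(8T))\,D\le D+\gamma/4.$$
Hence $t'\le c_1(p,t)+\gamma\le\theta'$. □

### 4.2. The Labeling Algorithm

As in [1,4], we keep a table with at most one label for each node and grid point. A label $(v,z,t,p)$ contains a compressed $(s,v)$-walk $p$ such that
$$c_1(p)\le t\le U_1,\qquad F_p(\mathrm{pos}(\tau_0))\le z. \tag{8}$$
An *offered* label is discarded if $z$ is outside the grid or $t>U_1$. Otherwise it is stored in the entry $(v,z)$, unless this entry already holds a label with time at most $t$.

```
Algorithm 2: FPTAS with recuperation
1  offer (s, ⌈pos(τ_0)⌉, τ_{0,1}, empty walk)
2  repeat R times
3      for each label (u,z,t,p) present at the start of this round do
4          for each arc a = (u,v) do
5              offer (v, ⌈z + e(a,z)⌉, ĉ_{a,1}(t), pa)
6          for each phase [θ,θ'], node v, and grid point z' do
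7              t̄ ← max{t, θ+γ}
8              if t̄ ≤ θ'−γ and the jump for ([θ,θ'], t̄, u, v, z, z') returns (p',t') then
9                  offer (v, z' + (S+2)·1, t', pp')
10 return the walks of all labels
```

It remains to recover exactness in time. A long walk almost repeats its state close to the end of each phase. Skipping the cycle between the two visits saves at least $\gamma$, which pays for the delay of the jump.

**Theorem 2 (FPTAS with recuperation).** *Fix $d$. For every instance as in Definition 1 and every $\varepsilon\in(0,1]$, Algorithm 2 computes straight-line programs for an $\varepsilon$-cover. Its running time is polynomial in the encoding length of the instance and in $1/\varepsilon$.*

**Proof.** The running time is bounded in Section 4.3. The FIFO property, (6), and Lemma 6(i) show that (8) is preserved. They also show that every prefix of a stored walk has position at most $\bar N+(S+2)\mathbb 1$. Its $i$-th cost is therefore at most
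$$(1+\varepsilon/2)\,U_i\,(1+\lambda)^{S+3}\le(1+\varepsilon/2)\exp(\varepsilon/8)\,U_i\le(1+\varepsilon)U_i.$$
This proves the second property of Definition 2.

For the first property, let $p$ be admissible. Put $\delta=\varepsilon/(8k\lambda)$, and call $\lfloor y/\delta\rfloor$ the *cell* of a position $y$. The positions along $p$ are at most $\Lambda/\lambda$ in each coordinate. Hence at most $K$ pairs of a node and a cell occur on $p$.

*Dividing $p$ into steps.* Group the arcs of $p$ into at most $k$ consecutive blocks, according to the interval $[\theta_{l-1},\theta_l)$ that contains their departure time. In a block with at most $K+2$ arcs, every arc is one step.

Now consider a block with $b>K+2$ arcs. Let $v_j$, $t_j$, and $y^j$ be the node, time, and position after $j$ of its arcs. Among the $K+1$ indices $b-K-1,\dots,b-1$, two indices $i<i'$ have the same node and the same cell. The first arc of the block is one step. The part from index $1$ to index $i'$ is one *long step*. Each of the remaining arcs, of which there are at most $K$, is one step.

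In total there are at most $R$ steps, and at most $k$ of them are long. Let
$$E_j=1+j(S+3)+\delta\cdot(\text{number of long steps among the first }j\text{ steps}).$$
Then $\lambda E_j\le\varepsilon/4$, and so $(1+\lambda)^{E_j}\le1+\varepsilon/2$. In particular, $y+E_j\mathbb 1\le\bar N$ for every position $y$ on $p$.

*Induction over the steps.* Suppose that $p$ is at node $v$, time $t^\circ$, and position $y$ after $j$ steps. We claim that after round $j$, the table has a label at $v$ with time at most $t^\circ$ and position at most $y+E_j\mathbb 1$. Since an entry can only improve, it suffices to show that such a label is offered.

Line 1 gives the case $j=0$. For a step consisting of one arc, the claim follows from Line 5, the FIFO property, and (6), because $\lceil z+e(a,z)\rceil\le F_a(z)+2\cdot\mathbb 1$.

Let step $j+1$ be long, with phase $[\theta,\theta']$ and the notation above. The induction hypothesis provides a label at $v_1$ with time $t\le t_1$ and position $z\le y^1+E_j\mathbb 1$. As $t_1\ge\theta+\gamma$, the time in Line 7 satisfies $\bar t\le t_1$. Let $p^\circ$ be the part of the block from index $1$ to index $i$. Then
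$$\bar t\le c_1(p^\circ,\bar t)\le t_i\le t_{i'}-\gamma\le\theta'-\gamma.$$
By (6), all prefixes of $p^\circ$ map $z$ to at most $\bar N$, and $F_{p^\circ}(z)\le y^i+E_j\mathbb 1$. So Lemma 6(ii) applies with $z'=\lceil F_{p^\circ}(z)\rceil$. The label offered at $v_i=v_{i'}$ has time at most $t_i+\gamma\le t_{i'}$. Its position is at most
$$y^i+(E_j+S+3)\mathbb 1\le y^{i'}+(E_j+S+3+\delta)\mathbb 1=y^{i'}+E_{j+1}\mathbb 1.$$
This proves the claim.

After the last step, (8) gives a walk that arrives no later than $p$ and whose other costs are at most $1+\varepsilon/2$ times those of $p$. □

### 4.3. Complexity of the FPTAS

Let $L$ be the encoding length of the instance. The numbers $k$, $\Lambda$, $q$, and $S$ are polynomial in $L$. Hence $K$, $R$, $1/\lambda$, and the parameter $N$ of every jump are at most $(L/\varepsilon)^{O(d)}$. The table size, the number of jumps, and the time for one jump are then at most $(L/\varepsilon)^{O(d^2)}$.

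The time stored in a label is obtained from $\tau_{0,1}$, or from a multiple of $\gamma/4$ in $[0,U_1]$, by at most $R$ rational affine maps. Its encoding length is therefore polynomial. Each stored walk is a concatenation of at most $R$ arcs and outputs of Algorithm 1. This completes the proof of Theorem 2.

### 4.4. Recuperation of Fixed Amounts

The usual battery model propagates the deficit by $x\mapsto\max\{0,x+b\}$, with $b$ of either sign. For $b<0$, this function has a negative intercept. It is covered by an additive version of the theorem.

**Corollary 2.** *Suppose that some objectives $i\ge2$ have range $[0,U_i]$ with $U_i>0$, and that the inequality in (A2) is replaced for them by $\hat c_{a,i}(x+\xi)\le\hat c_{a,i}(x)+\xi$ for $\xi\ge0$. Then Theorem 2 holds with the guarantee $c_i(p')\le c_i(p)+\varepsilon U_i$ in these objectives.*

**Proof.** For such an objective, use $\mathrm{pos}_i(x)=x/(\lambda U_i)$ and $F_{a,i}=\mathrm{pos}_i\circ\hat c_{a,i}\circ\mathrm{pos}_i^{-1}$, and omit $i$ from the definition of $\Lambda$. Then (6) holds, and admissible positions are at most $1/\lambda\le\Lambda/\lambda$. The proof carries over. The inequalities $\lambda E_j\le\varepsilon/4$ and $\lambda(S+3)\le\varepsilon/8$ now bound additive errors, in units of $U_i$. □

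## 5. Hardness Results

We show that two features of Theorem 2 are necessary unless P = PSPACE. The first is the relaxation of the upper bounds. The second is the independence of the dynamics, which entered in Lemma 5.

**Theorem 3.** *Let $d=3$, and let every arc take one unit of time.*

*(i) It is PSPACE-hard to decide whether an admissible walk from $s$ to a given node exists, even for piecewise linear FIFO functions with non-negative intercepts.*

*(ii) Allow the second and third costs to be propagated jointly, by monotone, piecewise linear, positively homogeneous maps of $\mathbb R_{\ge0}^2$. For $\nu\geq 1$ given in unary, it is PSPACE-hard to distinguish instances in which some admissible $(s,s)$-walk has second cost at most $2^{-\nu}$ from instances in which every $(s,s)$-walk has second cost at least $1$.*

**Proof.** By [12, Corollary 10], the following problem is PSPACE-hard. We are given a digraph with $n$ nodes, nodes $s\ne t$, a bound $b\ge1$ in binary, and integer arc weights $\delta_a\in[-b,b]$. We ask for a *valid* walk, which is an $(s,t)$-walk of total weight $0$ whose prefix weights lie in $[0,b]$. The guards and the target value in [12] are simulated by additional arcs. We may assume that no arc enters $s$ or leaves $t$. A shortest valid walk has fewer than $n(b+1)$ arcs.

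Let $\eta=1/(32nb^2(b+1))$ and $\mu(u)=1/(1-\eta u)$. For $|u|\le2b$,
$$u\le\eta^{-1}\ln\mu(u)\le u+4\eta b^2=u+\frac1{8n(b+1)}.$$
Let $x,y$ be the second and third costs, and put $X=\eta^{-1}\ln x$ and $Y=\eta^{-1}\ln y$. We specify *ideal* maps on $(X,Y)$, built from maxima and additions of constants. The instance realizes the addition of $u$ as multiplication by $\mu(u)$. The ideal start is $(0,b)$, realized as $(x,y)=(1,\mu(b))$. After $j$ arcs, the realized values of $X$ and $Y$ exceed the ideal ones by an amount in $[0,(j+1)/(8n(b+1))]$.

*(i)* Arc $a$ has the ideal map
$$(X,Y)\mapsto(\max\{X+\delta_a,0\},\ \max\{Y-\delta_a,0\}).$$
The realized functions have the form $x\mapsto\max\{1,\mu(\pm\delta_a)x\}$ and have non-negative intercepts. While the prefix weight stays in $[0,b]$, it equals $X$, and $X+Y=b$. The sum $X+Y$ never decreases, and it grows when the prefix weight first leaves $[0,b]$. Since the ideal values are integers, an $(s,t)$-walk is valid if and only if it ends with ideal values $X<1$ and $Y<b+1$.

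Add an arc $(t,t')$ that multiplies $x$ by $2/\mu(1/4)$ and $y$ by $2/\mu(b+1/4)$, and let $\mathcal B=[0,n(b+1)]\times[1,2]^2$. A shortest valid walk has error at most $1/8$, so it extends to an admissible $(s,t')$-walk. Conversely, an admissible $(s,t')$-walk reaches $t$ with $X\le3/8$ and $Y\le b+3/8$. Its part up to $t$ is therefore valid.

*(ii)* Now arc $a$ has the ideal map
$$(X,Y)\mapsto(\max\{X+\delta_a,\ Y-\delta_a-b\},\ \max\{Y-\delta_a,\ X+\delta_a-b\}).$$
We add a return arc $(t,s)$ that maps $(X,Y)$ to $(Z',Z'+b)$, where $Z'=\max\{X,Y-b\}-1/2$. Each new coordinate is a maximum of two terms $X+u$ and $Y+u'$ with $|u|,|u'|\le2b$. The realized maps are thus of the stated type.

Consider one round from $s$ to $s$ that starts at $(Z,Z+b)$. While the prefix weight $\omega$ stays in $[0,b]$, the ideal state is $(Z+\omega,Z+b-\omega)$. The original arcs never decrease $X+Y$, and the first violation of $[0,b]$ raises it by at least $2$. Hence a valid walk gives $Z'=Z-1/2$, and every other walk gives $Z'\ge Z+1/2$. If there is no valid walk, every $(s,s)$-walk therefore has $x\ge1$.

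Otherwise, repeat a shortest valid walk and the return arc $j=4\nu/\eta$ times. The realized final value is
$$X\le-j/2+(j+1)/8\le-j/4,$$
so $x\le\exp(-\nu)\le2^{-\nu}$. All realized values on the way lie in $[-j/2,\ b+1]$. So the walk is admissible for $\mathcal B=[0,jn(b+1)]\times[8^{-\nu},2]^2$, which has polynomial encoding length. □

## 6. Conclusions

Positivity of the approximated costs is not needed for an FPTAS for the Dyn-MOSP problem. For a fixed number of independent FIFO objectives satisfying (A1) and (A2), all walks inside a given box can be covered exactly in time and within a factor $1+\varepsilon$ in the other objectives, whose upper bounds are relaxed by the same factor. In particular, each such walk is approximated by one with a straight-line program of polynomial size, although finding an admissible walk is PSPACE-hard.

The result is theoretical. The degree of the running time is $O(d^2)$, and we have not implemented the algorithm. For positive costs, the scheme of [1] is far faster. We leave open whether the degree can be reduced to $O(d)$, and whether the linear programs can be replaced by a combinatorial procedure.
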